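# Worst-Case Latency of Fixed and Reallocated Bandwidth for Wireless Federated Learning with Heterogeneous Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge devices that perform different numbers of local updates become ready to upload at different times. The usual frequency division multiple access (FDMA) design for federated learning nevertheless keeps one bandwidth allocation for the whole round. In this paper, we determine what this costs relative to the best time-varying FDMA allocation, assuming that channels and transmit powers are constant within a round and that reallocation is free. For every set of ready times, we find the exact worst-case latency ratio, whose supremum is $e/(e-1)\approx1.582$. We then show that the server need not know the numbers of local updates. Recomputing the standard closed-form allocation whenever a device becomes ready is never slower than the best fixed allocation chosen with full knowledge, and its worst-case ratio is exactly $1+1/e\approx1.368$. With known ready times and at most $M$ allocations per round, the exact ratio is $u_M/(u_M-1)$, where $u_0=1$ and $u_i=u_{i-1}e^{1/u_{i-1}}$. The upper bounds hold for all continuous, strictly increasing, concave rate functions that vanish at zero. Shannon rates approach them when the signal-to-noise ratios and the number of devices are unrestricted.

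**Index Terms:** Federated learning, heterogeneous local updates, latency minimization, bandwidth allocation, and online scheduling.

## I. Introduction

Federated learning (FL) [1] trains a shared model on data that remain at the edge devices. Over a wireless network, each communication round lasts until the last selected device has computed and uploaded its update. Training latency therefore depends on both the processors of the devices and the way they share the uplink.

Differences in channel quality are commonly handled by bandwidth allocation. For frequency division multiple access (FDMA), the authors in [2], [3] showed that the best fixed allocation makes all selected devices finish together. Differences in computation capability can be handled by letting devices perform different numbers of local updates, as in FedNova [4]. Zhu *et al.* [5] combined these two ideas. They identified unknown update counts as an obstacle to latency minimization, prescribed the counts in advance, and expressed the best fixed allocation through the Lambert-W function. A fixed allocation with equal finishing times is also used in [6].

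However, a fixed allocation reserves spectrum for devices that are still computing. Time-sharing protocols that overlap computation and transmission were studied in [7], [8], but time sharing is not always preferable. A device with a weak channel is limited by its power, so it should transmit for a long time on a narrow band. The natural benchmark is thus an allocation that may vary arbitrarily during the round. We ask how far the design of [5] can be from this benchmark, and how much of the gap can be closed with few reallocations or without knowing the update counts.

Related questions appear in scheduling theory. For concave processing rates and a common release time, a constant allocation is optimal [9]. For unknown release times, the batching argument of [10] gives a factor of two. Our online scheme is the FDMA counterpart of the Optimal Available rule for processor speed scaling [11], whose energy use was analyzed in [12]. The numbers $1/(1-(1-1/J)^J)$ obtained below also arise in a different problem, preemptive list scheduling on $J$ machines [13]. To our knowledge, these works do not give the ratios established here.

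We assume constant channels and powers within a round and free reallocation. Our contributions are as follows.

- For every set of ready times, we determine the worst-case ratio between the best fixed allocation and the benchmark. Its supremum over all ready times is $e/(e-1)$.
- We analyze a scheme that uses no advance information about local computation. It is strictly faster than the best fixed allocation whenever the ready times are not all equal. We determine its worst-case ratio for every set of ready times, and the supremum is $1+1/e$.
- For known ready times and every $M$, we determine the worst-case ratio achievable with $M$ allocations per round and construct a schedule that meets it.

The matching examples use arbitrarily large signal-to-noise ratios (SNRs), so the ratios may be smaller when the SNR is bounded.

Section II presents the model, and Section III analyzes fixed allocation. Section IV develops the two reallocation schemes. Section V gives numerical examples, and Section VI concludes.

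## II. System Model

### A. Heterogeneous Local Computation

Consider one round, starting at time $0$, with $K$ distinct selected devices. Following [5], device $n$ becomes ready to upload at time

$$a_n=T_D^n+\frac{E_nRm_n}{f_n}. \tag{1}$$

Here $T_D^n$ is its downlink time, $E_n$ its number of local updates, $m_n$ its sample size, $f_n$ its CPU frequency, and $R$ the number of cycles per sample. We treat the ready times as given nonnegative numbers and denote their distinct values by $\tau_1<\dots<\tau_J$. The letter $e$ always denotes Euler's number, and $x_+=\max\{x,0\}$.

### B. Uplink Transmission

We normalize the system bandwidth to one. Each device uploads a payload $Q>0$, equal to the model size in bits divided by the system bandwidth. With a fraction $b$ of the band, device $n$ has rate

$$r_n(b)=b\log_2\left(1+\frac{g_n}{b}\right),\qquad r_n(0)=0, \tag{2}$$

where $g_n>0$ is its full-band SNR. Our upper bounds need only the following properties of (2).

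**Assumption 1 (Concave Rates).** *Each $r_n:[0,\infty)\to[0,\infty)$ is continuous, concave and strictly increasing, with $r_n(0)=0$. It is known to the server and does not change during the round.*

Let $\beta_n=r_n^{-1}$, with $\beta_n(x)=\infty$ for $x\ge\sup r_n$. For (2), the Lambert-W formula of [2], [5] reads

$$\beta_n(x)=\frac{-g_n\xi}{W_{-1}(-\xi e^{-\xi})+\xi},\qquad \xi=\frac{x\ln2}{g_n}\in(0,1). \tag{3}$$

We write $W_0$ and $W_{-1}$ for the two real branches of this function [14].

### C. System Latency Model

A *schedule* consists of measurable functions $b_n(t)\ge0$ with $\sum_nb_n(t)\le1$. It completes the round by time $T>\tau_J$ if

$$\int_{a_n}^{T}r_n(b_n(t))\,dt\ge Q\qquad\text{for all }n. \tag{4}$$

Time division at the same transmit powers is a special case. Non-orthogonal access is not considered.

Let $T^*$ be the infimum of the completion times over all schedules. Let $T_M$ be the infimum over piecewise constant schedules with at most $M$ pieces. Then $T_1$ is the latency of the optimal bandwidth allocation in [5]. It is the unique root in $(\tau_J,\infty)$ of

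$$\sum_n\beta_n\left(\frac{Q}{T_1-a_n}\right)=1. \tag{5}$$

A *worst-case ratio* means the supremum of a latency divided by $T^*$, taken over $K$, $Q$ and the gains in (2), subject to the stated restrictions on the ready times.

**Lemma 1.** *Under Assumption 1, $T^*>\tau_J$, and $T^*$ is attained by a schedule that changes only at ready times.*

*Proof.* Given a schedule completing by $T$, set $\tau_{J+1}=T$ and replace $b_n$ by its average $b_{n,j}$ on each $[\tau_j,\tau_{j+1})$. Jensen's inequality preserves (4). Feasibility is therefore equivalent to

$$\sum_{j:\tau_j\ge a_n}(\tau_{j+1}-\tau_j)r_n(b_{n,j})\ge Q,\qquad \sum_nb_{n,j}\le1,\qquad b_{n,j}\ge0. \tag{6}$$

The solutions with $\tau_J\le T\le T_1$ form a nonempty compact set, and none has $T=\tau_J$. ∎

For fixed $T$, (6) is a convex feasibility problem, so $T^*$ can be found by bisection. We fix an optimal schedule $b_n^*$ and set it to zero outside $[a_n,T^*]$.

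The schedule does not affect the updates that the server aggregates. Hence any ratio bound that holds in every round also holds for the total training latency, under the same device selections and update counts.

## III. Latency Analysis of Fixed Bandwidth Allocation

In this section, we compare $T_1$ with $T^*$. The main step is to replace each nonlinear rate function by one number, the time-bandwidth area

$$A_n=\int_{a_n}^{T^*}b_n^*(t)\,dt.$$

**Lemma 2.** *Under Assumption 1,*

$$\beta_n(x)\le \frac{A_nx}{Q}\qquad\text{for }0\le x\le\frac{Q}{T^*-a_n}. \tag{7}$$

*Moreover, for every nonnegative nondecreasing function $\psi$ on the ready times,*

$$\sum_nA_n\psi(a_n)\le\sum_{j<J}(\tau_{j+1}-\tau_j)\psi(\tau_j)+(T^*-\tau_J)\psi(\tau_J). \tag{8}$$

*Proof.* For $x>0$, let $\ell=Q/x\ge T^*-a_n$. Jensen's inequality on $[a_n,a_n+\ell]$ gives $r_n(A_n/\ell)\ge Q/\ell$, which is (7). The case $x=0$ is immediate.

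Devices with $a_n\ge\tau_j$ transmit only in $[\tau_j,T^*]$, so $\sum_{n:a_n\ge\tau_j}A_n\le T^*-\tau_j$. Multiply this by $\psi(\tau_j)-\psi(\tau_{j-1})$, with $\psi(\tau_0)$ read as $0$, and sum over $j$ to obtain (8). ∎

For $T>\tau_J$ and $1\le k\le J$, define

$$\sigma_k(T)=\sum_{j<k}\frac{\tau_{j+1}-\tau_j}{T-\tau_j},\qquad \Lambda_k(T)=(T-\tau_k)\sigma_k(T),\qquad \delta_k=\sup_{T>\tau_J}\frac{\Lambda_k(T)}{T}. \tag{9}$$

These quantities depend only on the ready times. They can be bounded through either the number or the spread of those times.

**Lemma 3.** *For every $k\le J$,*

$$\delta_k\le\left(1-\frac1J\right)^J<\frac1e. \tag{10}$$

*If $\tau_J\le\rho\tau_1$ for some $\rho>1$, then also*

$$\delta_k\le\Delta(\rho):=-(\rho-1)W_0\left(-\frac1{e\rho}\right). \tag{11}$$

*For $k=J$, suitable ready times attain the bound $(1-1/J)^J$, and suitable ready times approach (11) as $J\to\infty$.*

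*Proof.* See Appendix A. ∎

**Theorem 1.** *Under Assumption 1,*

$$T_1\le\frac{T^*}{1-\delta_J}. \tag{12}$$

*For every given set of ready times, the worst-case ratio of $T_1$ equals $1/(1-\delta_J)$. Over all ready times, it equals $e/(e-1)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** No time-varying FDMA schedule reduces the latency of the best fixed allocation by more than a fraction $1/e\approx36.8\%$. Much of this reduction is possible under mild heterogeneity. If the ready times differ by a factor of at most two, its supremum is already $\Delta(2)\approx23.2\%$.

## IV. Latency Minimization by Bandwidth Reallocation

We first remove the requirement that the server know the ready times. We then restore that knowledge and limit the number of reallocations.

### A. Unknown Numbers of Local Updates

Suppose that each device chooses its own number of local updates and signals the server when it is done. Without reallocation, the worst-case ratio rises to two.

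**Proposition 1.** *Under Assumption 1, there is a fixed allocation, independent of the ready times, with latency below $2T^*$. Every deterministic rule that chooses a fixed allocation without the ready times has worst-case ratio at least $2$.*

*Proof.* See Appendix C. ∎

Algorithm 1 instead solves the problem of [5] for the data currently waiting. Let $x_n(t)$ be the remaining payload of device $n$, with $x_n(t)=Q$ for $t\le a_n$.

> **Algorithm 1: Reallocation at Ready Times**
>
> At each time $\tau_j$ at which some device becomes ready:
>
> 1. Find by bisection the unique $D_j>\tau_j$ such that
> $$\sum_{n:a_n\le\tau_j}\beta_n\left(\frac{x_n(\tau_j)}{D_j-\tau_j}\right)=1. \tag{13}$$
> 2. Give each ready device the bandwidth specified by its term in (13).
> 3. Keep this allocation until $D_j$ or the next ready time, whichever is earlier.

The algorithm computes $J\le K$ allocations, and its latency is $T_{\rm on}=D_J$.

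**Theorem 2.** *Under Assumption 1, the following statements hold.*

*(a) $T_{\rm on}\le T_1$, with strict inequality whenever $J\ge2$.*

*(b) The latency satisfies*

$$T_{\rm on}\le\left(1+\max_{k\le J}\delta_k\right)T^*. \tag{14}$$

*(c) For every given set of ready times, the worst-case ratio of $T_{\rm on}$ equals $1+\max_k\delta_k$. Over all ready times, it equals $1+1/e$.*

*Proof.* See Appendix D. ∎

**Remark 2.** By Lemma 1 and Theorem 2(a), a fixed allocation is optimal if and only if all ready times coincide. The rule in [5] takes $E_n$ inversely proportional to $m_n$. At a common CPU frequency, this equalizes (1), apart from rounding, the cap on $E_n$, and downlink differences. Algorithm 1 lets the devices choose their counts freely, and it is still at least as fast as every fixed allocation designed for those counts.

### B. Limited Number of Reallocations

Suppose now that the ready times are known, but only $M$ allocations may be used. Define

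$$u_0=1,\qquad u_i=u_{i-1}e^{1/u_{i-1}}\quad(i\ge1). \tag{15}$$

Algorithm 2 cuts the optimal schedule into $M$ parts. It replaces each part by a weighted average and applies that average over a later interval.

> **Algorithm 2: Scheduling with $M$ Allocations**
>
> 1. Obtain $T^*$ and $b_n^*$ from (6).
> 2. Set $t_M=T^*u_M/(u_M-1)$ and $t_{i-1}=t_i(1-1/u_{i-1})$ for $i=M,\dots,1$.
> 3. Set $s_i=t_i(1-1/u_i)$ for $i=0,\dots,M$.
> 4. During $[t_{i-1},t_i)$, give device $n$ the bandwidth
> $$b_{n,i}=\int_{s_{i-1}}^{s_i}\frac{b_n^*(t)}{t_i-\max\{t,t_{i-1}\}}\,dt. \tag{16}$$

**Theorem 3.** *Under Assumption 1, for every $M\ge1$, Algorithm 2 produces a schedule that completes the round by $t_M$. Consequently,*

$$T_M\le\frac{u_M}{u_M-1}\,T^*. \tag{17}$$

*Over all ready times, the worst-case ratio of $T_M$ equals $u_M/(u_M-1)$, even if all devices have the same channel gain.*

*Proof.* See Appendix E. ∎

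**Remark 3.** The increments of (15) are at least one and tend to one. The ratio in (17) is therefore at most $1+1/M$, and its excess over one is asymptotic to $1/M$. This also bounds the effect of signaling overhead. Suppose that each reallocation pauses the uplink for time $c>0$. Delaying a piece of a schedule cannot reduce the data it carries, so $M=\lceil\sqrt{T^*/c}\rceil$ gives latency at most

$$(1+1/M)T^*+(M-1)c\le T^*+2\sqrt{cT^*}.$$

## V. Numerical Examples

The values in this section are evaluations of the preceding formulas. Table I shows that reallocation without knowledge of the ready times has a better worst case than knowledge without reallocation. Table II follows from Lemma 3 and Theorems 1 and 2.

**Table I. Worst-case ratios over all ready times**

| Ready times known in advance | Allocations per round | Ratio |
|---|---|---|
| No | 1 | 2 |
| Yes | 1 | 1.582 |
| No | $J$ (Algorithm 1) | 1.368 |
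| Yes | 2 | 1.342 |
| Yes | 3 | 1.246 |
| Yes | 4 | 1.193 |

**Table II. Worst-case ratios under limited heterogeneity**

| Restriction | Best fixed allocation | Algorithm 1 |
|---|---|---|
| $J=2$ | 1.333 | 1.250 |
| $J=3$ | 1.421 | 1.296 |
| $\tau_J\le2\tau_1$ | 1.302 | 1.232 |
| $\tau_J\le10\tau_1$ | 1.524 | 1.344 |

A substantial gap is also present at finite SNR. Take two devices with $g_1=g_2=1023$ (about 30 dB), $Q=10$, and ready times $0$ and $1$. Each needs one time unit on the full band, so $T^*=T_{\rm on}=2$. Under the fixed split $(0.355,0.645)$, they finish at approximately $2.451$ and $2.458$. Every other split delays one of them, so $2.45<T_1<2.46$. The best fixed allocation thus takes over 22% longer than Algorithm 1.

## VI. Conclusion

We compared fixed and time-varying FDMA allocations for FL with heterogeneous local updates, under constant channels and powers within a round. The best fixed allocation has worst-case ratio $e/(e-1)$, and $M$ allocations reduce this to $u_M/(u_M-1)$. Recomputing the closed-form allocation at each ready time needs no advance knowledge of the update counts, is never slower than the best fixed allocation, and has worst-case ratio $1+1/e$. We have not determined the best ratio over all online schemes, or the exact ratios under an SNR bound.

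## Appendix

The examples below use Shannon rates that are nearly linear. We say that a device has *size* $w>0$ if its gain is $g=2^{Q/w}$. For $0<b\le1$, we have $g\le1+g/b\le g(1+1/b)$, and hence

$$\frac bw\le\frac{r(b)}Q\le\frac bw+\frac{b\log_2(1+1/b)}Q\le\frac bw+\frac1Q. \tag{18}$$

The last step holds because $b\log_2(1+1/b)$ is increasing. In particular, a device of size $w$ needs time at most $w$ on the full band.

### A. Proof of Lemma 3

Fix $T>\tau_J$, and put

$$\alpha_j=\frac{\tau_{j+1}-\tau_j}{T-\tau_j},\qquad v=\frac{T-\tau_k}{T-\tau_1}=\prod_{j<k}(1-\alpha_j).$$

The $k$ numbers $1-\alpha_1,\dots,1-\alpha_{k-1},\sigma_k(T)$ are nonnegative and sum to $k-1$. The arithmetic-geometric mean inequality gives

$$\frac{\Lambda_k(T)}T\le v\,\sigma_k(T)\le\left(1-\frac1k\right)^k.$$

The right-hand side increases to $1/e$ with $k$, which proves (10). For $k=J\ge2$, equality holds at $\tau_j=1-(1-1/J)^{j-1}$ and $T=1$. For $J=1$, both sides vanish.

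Now suppose that $\tau_J\le\rho\tau_1$. Then $\rho(T-\tau_1)-(T-\tau_k)\le(\rho-1)T$, that is,

$$\frac{T-\tau_k}{T}\le\frac{(\rho-1)v}{\rho-v}.$$

Also $\sigma_k(T)\le\ln(1/v)$, since $\alpha_j\le-\ln(1-\alpha_j)$.

Let $\omega=-W_0(-1/(e\rho))\in(0,1)$, so that $\rho\omega=e^{\omega-1}$. The function $v\ln(1/v)+\omega v$ has maximum $e^{\omega-1}$, attained at $v=e^{\omega-1}$. Thus $v\ln(1/v)\le\omega(\rho-v)$, and $\Lambda_k(T)/T\le(\rho-1)\omega$, which is (11).

For sharpness, space $J$ ready times equally from $1$ to $\rho$, and choose $T$ with $(T-\rho)/(T-1)=e^{\omega-1}$. For $k=J$, every step is an equality except $\sigma_J(T)\le\ln(1/v)$. The left-hand side of this inequality is a Riemann sum converging to the right-hand side. ∎

### B. Proof of Theorem 1

*1) Upper bound.* Since $T_1\ge T^*$, we may apply (7) to each term of (5). Then (8), with $\psi(t)=1/(T_1-t)$, yields

$$1\le\sum_n\frac{A_n}{T_1-a_n}\le\sigma_J(T_1)+\frac{T^*-\tau_J}{T_1-\tau_J}.$$

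Rearranging gives $T_1-T^*\le\Lambda_J(T_1)\le\delta_JT_1$, which proves (12).

*2) Sharpness.* The case $J=1$ is immediate, so let $J\ge2$. The function $(1-\tau_J/T)\sigma_J(T)$ is positive on $(\tau_J,\infty)$ and tends to zero at both ends. Let $T$ be a maximizer. We have

$$-\sigma_J'(T)=\sum_{j<J}\frac{\tau_{j+1}-\tau_j}{(T-\tau_j)^2}<\sum_{j<J}\left(\frac1{T-\tau_{j+1}}-\frac1{T-\tau_j}\right)\le\frac{\tau_J}{T(T-\tau_J)}.$$

The stationarity condition $\tau_J\sigma_J(T)=-T(T-\tau_J)\sigma_J'(T)$ therefore implies $\sigma_J(T)<1$.

Place one device at each $\tau_j$, with sizes

$$w_j=\tau_{j+1}-\tau_j\quad(j<J),\qquad w_J=(T-\tau_J)(1-\sigma_J(T)).$$

Serving the devices one at a time gives

$$T^*\le\tau_J+w_J=(1-\delta_J)T.$$

The shares $w_j/(T-\tau_j)$ sum to one, so (18) gives $T_1\le T$. Let $b_j$ be the optimal fixed shares. By (18), $1/(T_1-\tau_j)\le b_j/w_j+1/Q$. Since $(T-\tau_j)/(T_1-\tau_j)\ge T/T_1$ and $\sum_jw_j\le T$, we obtain

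$$\frac T{T_1}\le\sum_j\frac{w_j}{T_1-\tau_j}\le1+\frac TQ.$$

Hence $T_1\to T$ as $Q\to\infty$, and $T_1/T^*\to1/(1-\delta_J)$. The last assertion of the theorem follows from Lemma 3. ∎

### C. Proof of Proposition 1

Let $U$ solve $\sum_n\beta_n(Q/U)=1$, and allocate $\beta_n(Q/U)$ to device $n$. By Lemma 2,

$$\sum_n\beta_n(Q/T^*)\le\sum_nA_n/T^*\le1.$$

Thus $U\le T^*$, and the latency is $\tau_J+U<2T^*$.

Conversely, take $K$ devices of size $1/K$. Any fixed allocation gives some device a share of at most $1/K$. Make this device ready at $1-1/K$ and all others at $0$. Serving the devices one at a time gives $T^*\le1$. By (18), the fixed allocation has latency at least $1-1/K+1/(1+1/Q)$, which tends to $2$ as $K,Q\to\infty$. ∎

### D. Proof of Theorem 2

*1) Remaining payloads.* The sequence $D_j$ is strictly increasing. This is clear if $D_j\le\tau_{j+1}$. Otherwise, the devices already present at $\tau_{j+1}$ need the whole band to finish by $D_j$, while the new devices need a positive share. Hence $D_{j+1}>D_j$.

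Between $\tau_i$ and $\tau_{i+1}$, the remaining payload of every ready device is multiplied by

$$\frac{(D_i-\tau_{i+1})_+}{D_i-\tau_i}. \tag{19}$$

If $T\ge D_i$ and $T>\tau_{i+1}$, this factor is at most $(T-\tau_{i+1})/(T-\tau_i)$, strictly so when $T>D_i$. Consequently, whenever $T>\tau_j$ and $T\ge D_i$ for all $i<j$,

$$x_n(\tau_j)\le Q\,\frac{T-\tau_j}{T-a_n}\qquad\text{for }a_n\le\tau_j. \tag{20}$$

*2) Proof of (a).* For $J=1$, equations (5) and (13) coincide. For $J\ge2$, apply (20) with $j=J$ and $T=D_J$. It is strict for every device ready at $\tau_1$, so (13) gives

$$1<\sum_n\beta_n\left(\frac Q{D_J-a_n}\right).$$

Comparison with (5) yields $D_J<T_1$.

*3) Proof of (b).* Assume $D_J>T^*$, since otherwise there is nothing to prove. Let $k$ be the first index with $D_k>T^*$, and define

$$Y(t)=\sum_n\frac{A_nx_n(t)}Q,$$

where the sum includes devices that are not yet ready. Apply (20) with $T=T^*$, followed by (8). This gives

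$$Y(\tau_k)\le\sum_nA_n\frac{T^*-\tau_k}{T^*-\min\{a_n,\tau_k\}}\le\Lambda_k(T^*)+T^*-\tau_k. \tag{21}$$

Consider allocation $j\ge k$. By (20) with $T=D_j$, every ready device transmits at a rate

$$y_n=\frac{x_n(\tau_j)}{D_j-\tau_j}\le\frac Q{D_j-a_n}\le\frac Q{T^*-a_n}.$$

Thus (7) applies, and while this allocation is in force,

$$-Y'(t)=\sum_{n:a_n\le\tau_j}\frac{A_ny_n}Q\ge\sum_{n:a_n\le\tau_j}\beta_n(y_n)=1.$$

The uplink is never idle on $[\tau_k,D_J)$, because $D_j>T^*>\tau_J$ for $j\ge k$. Since $Y$ is continuous and $Y(D_J)=0$, we have $D_J-\tau_k\le Y(\tau_k)$. By (21),

$$D_J\le T^*+\Lambda_k(T^*)\le(1+\delta_k)T^*.$$

*4) Proof of (c).* The case $J=1$ is immediate. Let $J\ge2$ and fix $T>\tau_J$. Direct calculation gives

$$\Lambda_{j+1}(T)-\Lambda_j(T)=(\tau_{j+1}-\tau_j)(1-\sigma_{j+1}(T)).$$

Since $\sigma_j(T)$ increases with $j$, the largest index $k$ with $\sigma_k(T)<1$ maximizes $\Lambda_k(T)$. We have $k\ge2$, because $\sigma_2(T)<1$.

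Set $\tau_{J+1}=T$ and $w_j=\tau_{j+1}-\tau_j$. For a large integer $N$, let $Q=N^{-1/2}$. At each $\tau_j$ with $j\le J$, place a group of $N$ devices of size $w_j/N$. At $\tau_1$, add one weak device with gain $g_0=Q\ln2/(T-\tau_1)$. Its rate satisfies

$$\frac{r_0(b)}Q=\frac1{T-\tau_1}\cdot\frac{\ln(1+g_0/b)}{g_0/b}.$$

The weak device cannot finish by $T$, so $D_1>T$. With any fixed positive share, however, its finishing time tends to $T$ as $N\to\infty$.

We first bound $T^*$. Give the weak device a share $\varepsilon\in(0,1)$. Let group $j$ share the remainder equally during $[\tau_j/(1-\varepsilon),\tau_{j+1}/(1-\varepsilon))$. By (18), every group finishes within its interval. Letting $N\to\infty$ and then $\varepsilon\to0$ gives

$$\limsup_{N\to\infty} T^*\le T. \tag{22}$$

Next, consider only the devices ready by $\tau_{k-1}$. Give group $j<k$ the fixed total share $w_j/(T-\tau_j)$, divided equally, and give the weak device $1-\sigma_k(T)>0$. This allocation finishes by $T+o(1)$. Part (a), applied to these devices, gives $D_{k-1}\le T+o(1)$. Therefore $D_j\to T$ for every $j<k$.

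Let $\phi_j(t)$ be the common remaining fraction of the payload in group $j$, and let $Z(t)=\sum_jw_j\phi_j(t)$. By (19),

$$Z(\tau_k)\to\sum_{j<k}w_j\frac{T-\tau_k}{T-\tau_j}+\sum_{j\ge k}w_j=\Lambda_k(T)+T-\tau_k.$$

The devices of a group receive equal shares, each at most $1/N$. The middle inequality of (18) therefore gives

$$-Z'(t)\le1+\frac{T\log_2(1+N)}{NQ}=1+o(1).$$

Since $Z(T_{\rm on})=0$, we obtain $\liminf T_{\rm on}\ge T+\Lambda_k(T)$. By (22), the worst-case ratio is at least $1+\Lambda_k(T)/T$. Taking the supremum over $T$ matches (14), and Lemma 3 gives the value $1+1/e$. ∎

### E. Proof of Theorem 3

Given breakpoints $0=t_0<\dots<t_M$, let

$$\lambda_i(x)=(t_i-\max\{x,t_{i-1}\})_+.$$

This is the time available in piece $i$ to a device ready at $x$. It is nonincreasing in $x$.

*1) Upper bound.* In Algorithm 2, we have $s_0=t_0=0$, $s_M=T^*$, and $s_{i-1}\le t_{i-1}<s_i<t_i$. Also $t_i-t_{i-1}=t_i/u_{i-1}$ and $t_i-s_i=t_i/u_i$. Hence

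$$\int_{s_{i-1}}^{s_i}\frac{dt}{\lambda_i(t)}=\frac{t_{i-1}-s_{i-1}}{t_i-t_{i-1}}+\ln\frac{t_i-t_{i-1}}{t_i-s_i}=1-\frac1{u_{i-1}}+\ln\frac{u_i}{u_{i-1}}=1.$$

Thus (16) is an average of feasible allocations, and $\sum_nb_{n,i}\le1$. By Jensen's inequality, the data that device $n$ can send in piece $i$ satisfy

$$\lambda_i(a_n)r_n(b_{n,i})\ge\int_{s_{i-1}}^{s_i}\frac{\lambda_i(a_n)}{\lambda_i(t)}r_n(b_n^*(t))\,dt\ge\int_{s_{i-1}}^{s_i}r_n(b_n^*(t))\,dt.$$

The last step uses $b_n^*(t)=0$ for $t<a_n$ and $\lambda_i(a_n)\ge\lambda_i(t)$ for $t\ge a_n$. Summing over $i$ gives at least $Q$, which proves (17).

*2) A continuous lower bound.* Take arbitrary breakpoints. Suppose that measurable functions $z_i\ge0$ on $[0,1)$ satisfy

$$\int_0^1z_i(x)\,dx\le1,\qquad\sum_{i=1}^Mz_i(x)\lambda_i(x)\ge1\quad(0\le x<1). \tag{23}$$

We claim that $t_M\ge u_M/(u_M-1)$.

Scale the $z_i$ down pointwise so that the second condition is an equality. Put $p_i=z_i\lambda_i$, extended by zero for $x\ge1$, and define

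$$d_i=t_i-\sum_{l\le i}\int p_l(x)\,dx.$$

We prove $t_i\le u_id_i$ by induction, starting from $t_0=d_0=0$. Write

$$\ell=t_i-t_{i-1},\qquad P=\int_0^{t_{i-1}}p_i,\qquad P'=\int_{t_{i-1}}^{t_i}p_i,\qquad y=P/\ell.$$

The functions $p_l$ with $l<i$ vanish beyond $t_{i-1}$, and $\sum_lp_l\le1$. Hence $P\le d_{i-1}$. Since $0\le p_i\le1$ and $1/(t_i-x)$ is increasing, the first condition in (23) gives

$$1\ge y+\int_{t_{i-1}}^{t_i}\frac{p_i(x)}{t_i-x}\,dx\ge y+\int_{t_{i-1}}^{t_{i-1}+P'}\frac{dx}{t_i-x}=y+\ln\frac{\ell}{\ell-P'}.$$

It follows that

$$d_i=(d_{i-1}-P)+(\ell-P')\ge(d_{i-1}-P)+\ell e^{y-1}.$$

The inequality $v\le e^{v-1}$, at $v=y+1/u_{i-1}$, gives $u_{i-1}y+1\le u_ie^{y-1}$. By the induction hypothesis,

$$t_i\le u_{i-1}d_{i-1}+\ell=u_{i-1}(d_{i-1}-P)+\ell(u_{i-1}y+1)\le u_id_i.$$

Finally, $d_M=t_M-1$, so $t_M\le u_M(t_M-1)$, as claimed.

*3) Finitely many devices.* Take $K\ge3$ devices of size $1/K$, with $Q=K$ and $a_n=(n-1)/K$. Their gains are equal, and $T^*\le1$.

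Consider any schedule with at most $M$ pieces that completes by $T$. Since $u_M/(u_M-1)<2$, we may assume $T\le2$. Subdivide the schedule, if necessary, to have breakpoints $0=t_0<\dots<t_M=T$ and shares $b_{n,i}$. By (4) and (18),

$$\sum_iKb_{n,i}\lambda_i(a_n)\ge1-\frac2K\qquad\text{for all }n.$$

Set $z_i(x)=Kb_{n,i}$ for $x\in[a_n,a_n+1/K)$, so that $\int z_i\le1$. Define new breakpoints

$$\hat t_0=0,\qquad\hat t_i=\frac{t_i+1/K}{1-2/K}\quad(i\ge1).$$

On $[a_n,a_n+1/K)$, the corresponding functions satisfy $\hat\lambda_i(x)\ge\lambda_i(a_n)/(1-2/K)$. Thus (23) holds for the new breakpoints, and the claim gives

$$T\ge\left(1-\frac2K\right)\frac{u_M}{u_M-1}-\frac1K.$$

Letting $K\to\infty$ completes the proof. ∎
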